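# A SPECTRUM-ADAPTIVE CONJUGATE GRADIENT ALGORITHM FOR STRONGLY CONVEX BOX CONSTRAINED QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subspace elimination algorithm (SEA) is proposed for minimizing a strongly convex quadratic over a box, or with any closed convex term added. It needs no eigenvalue estimates and is never restarted. Without constraints it reproduces every second conjugate gradient (CG) iterate. Cost is measured by the number of products with the Hessian $A$, in exact arithmetic. All search directions are stored, and convex subproblems that do not access $A$ are solved exactly. In this model, the classical CG estimate that accounts for large and small outlying eigenvalues holds for the SEA up to an absolute constant, from any feasible starting point and without strict complementarity. If CG attains relative accuracy $\epsilon\le1/2$ in $N$ steps on every subspace, then the SEA attains it with $O(N\log 4N)$ products under any convex constraint. On every class of Hessians defined by upper bounds on the ordered eigenvalues and a common positive lower bound, the SEA is optimal among deterministic methods up to an absolute constant.

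**Key words.** box constrained optimization, conjugate gradient method, Barzilai–Borwein step, multisecant BFGS, superlinear convergence, degenerate optimization, evaluation complexity

**AMS subject classifications.** 90C20, 90C60, 65F10, 65K05

## 1. Introduction.

We consider the problem

$$\min\{f(x):x\in\mathcal B\},\qquad f(x)=\tfrac12x^{\mathsf T}Ax+c^{\mathsf T}x,\tag{1.1}$$

where $\mathcal B\subset\mathbb R^n$ is a product of closed intervals and $A$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Our upper bounds apply to the more general problem

$$\min F(x),\qquad F=f+\psi,\tag{1.2}$$

with $\psi$ closed, proper, and convex. Problem (1.1) corresponds to the indicator function of $\mathcal B$.

An algorithm is given $\psi$, a point $x_0$ with $\psi(x_0)<\infty$, and $g_0=\nabla f(x_0)$. It learns about $A$ only through products $Av$, each of which amounts to one gradient evaluation. If $x^*$ is the minimizer, we call $x$ an *$\epsilon$-solution* when

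$$F(x)-F(x^*)\le\epsilon\,[F(x_0)-F(x^*)].$$

When $\psi=0$, the conjugate gradient (CG) method [10] responds to the whole spectrum of $A$ without being told anything about it. An isolated large eigenvalue costs one step, an isolated small one causes a bounded delay [1], and clustering produces superlinear convergence [25]. Methods for (1.1) have long tried to retain this behavior by running CG on faces of the box. This line of work begins with Polyak [19] and includes the algorithm of Moré and Toraldo [13].

Hager and Zhang [9] alternate projected Barzilai–Borwein (BB) steps [2] with CG steps. They prove that if their iterates converge to a point satisfying the strong second-order sufficient condition, then the restarts eventually cease, even if that point is degenerate. From then on the method has the speed of CG on one face. Their theorem does not bound the work done before that time.

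The standard global bounds involve only the condition number. The number of products is of order $(\lambda_1/\lambda_n)\log(1/\epsilon)$ for the active set method of Dostál and Schöberl [7]. It is of order $\sqrt{\lambda_1/\lambda_n}\log(1/\epsilon)$ for accelerated proximal methods [18]. Exactly optimal methods are now known for general smooth convex and strongly convex $f$ [11, 24], improving on [3, 18]. Bounds obtained by applying CG theory to each face are multiplied by the number of faces visited [21], and the subspace method of [23] recovers Krylov behavior asymptotically.

Large eigenvalues can be treated by polynomial preconditioning [6], or by a randomized low-rank approximation [14, 26]; see also [12] for unconstrained problems. Deflating $m$ eigenvalues by the method of [14] takes $O(m\log n)$ products, and does not address small eigenvalues. The explicit superlinear bound for BFGS in [20] concerns unconstrained problems, and starts after a number of steps that grows with $n$.

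We show that the spectral behavior of CG can be had from the first iteration, with no identification of a face. For $0<\mu\le L$, define

$$m=\#\{j:\lambda_j\notin[\mu,L]\},\qquad \Gamma=\prod_{\lambda_j<\mu}\frac{\mu}{\lambda_j},\qquad h(\mu,L)=\log\frac{\sqrt L+\sqrt\mu}{\sqrt L-\sqrt\mu},\tag{1.3}$$

with $h(\mu,\mu)=\infty$. For $\epsilon\le1/2$, our subspace elimination algorithm (SEA) finds an $\epsilon$-solution with

$$O\!\left(1+m+\frac{\log(\Gamma/\epsilon)}{h(\mu,L)}\right)\tag{1.4}$$

products (Theorem 4.4). The constant is absolute, and the bound holds for all intervals $[\mu,L]$ simultaneously. It has the form of the classical CG estimate [1]. To our knowledge, it was not previously available for any method for (1.1).

Two further results put (1.4) in perspective. First, if CG needs at most $N$ steps on every subspace, then the SEA needs $O(N\log4N)$ products for every $\psi$ (Theorem 5.1). Second, suppose that $A$ is known only to satisfy $\mu\le\lambda_j\le L_j$ for all $j$, where $L_1\ge\dots\ge L_n=\mu$. Then the deterministic complexity of (1.1) is, up to absolute constants, the least $N$ for which

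$$\prod_{j=1}^N\left(\frac{\sqrt{L_j}-\sqrt\mu}{\sqrt{L_j}+\sqrt\mu}\right)^2\le\epsilon.\tag{1.5}$$

The SEA attains this complexity without knowing the $L_j$ (Corollaries 4.5 and 6.2).

These results concern what [9] calls the evaluation metric, in which linear algebra is not counted. After $k$ iterations the SEA stores $O(nk)$ numbers, and we assume that its subproblems are solved exactly. In the experiments of [9], L-BFGS-B [4] was most often the fastest gradient-based code in this metric. The SEA is related to that code, since its model Hessian is the multisecant BFGS update [22] of a multiple of the identity.

Section 2 states the algorithm, and section 3 collects the basic estimates. Section 4 proves (1.4). Section 5 gives the comparison with CG, and section 6 gives the lower bounds.

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_A^2=x^{\mathsf T}Ax$. Logarithms are natural unless a base is shown. After a translation, we assume throughout that $x_0=0$, so that $c=g_0$.

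## 2. The subspace elimination algorithm.

The algorithm maintains a subspace $V_k$ on which the action of $A$ is known. Let $Q_k$ be a matrix whose columns are an orthonormal basis of $V_k$, and set

$$P_k=I-Q_kQ_k^{\mathsf T},\qquad H_k=AQ_k(Q_k^{\mathsf T}AQ_k)^{-1}Q_k^{\mathsf T}A,\qquad S_k=A-H_k.$$

When $V_k=\{0\}$, we take $P_k=I$ and $H_k=0$. The matrix $H_k$ is known. The unknown remainder $S_k$ is the Schur complement left when $V_k$ is eliminated. The SEA replaces $S_k$ by $\theta_kP_k$, where $\theta_k$ is the BB curvature of the previous step, measured in the previous Schur complement.

SUBSPACE ELIMINATION ALGORITHM (SEA).

Set $V_0=\{0\}$ and choose any $\theta_0>0$. For $k=0,1,\dots$

1. Let $x_k$ minimize $F$ over $V_k$.
2. Let $y_k$ minimize $g_0^{\mathsf T}y+\frac12y^{\mathsf T}(H_k+\theta_kP_k)y+\psi(y)$ over $\mathbb R^n$.
3. Set $z_k=P_ky_k$. If $z_k=0$, stop.
4. Set $w_k=Az_k-H_kz_k$ and $\theta_{k+1}=z_k^{\mathsf T}w_k/\|z_k\|^2$.
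5. Set $V_{k+1}=V_k+\operatorname{span}\{z_k,w_k\}$. Compute $Aw_k$ unless $w_k$ is parallel to $z_k$.

End

Steps 1 and 2 use no products with $A$. Hence $x_k$ is obtained with $\dim V_k\le2k$ products. None of our bounds depends on $\theta_0$.

For problem (1.1), step 2 is an implicit projected BB step. Its optimality condition says that $y_k$ is the projection onto $\mathcal B$ of $a-\nabla f(p)/\theta_k$, where $a$ and $p$ are the orthogonal and the $A$-orthogonal projections of $y_k$ onto $V_k$. This is a system of equations in $2\dim V_k$ unknowns.

PROPOSITION 2.1 (Properties of the elimination).

P1. *$H_k$ is positive semidefinite, and $x^{\mathsf T}S_kx=\min_{v\in V_k}\|x-v\|_A^2$. In particular, $S_k$ has null space $V_k$ and range $V_k^\perp$.*

P2. *$y_k\in V_{k+1}$, and both $z_k$ and $w_k=S_kz_k$ lie in $V_{k+1}\cap V_k^\perp$. These subspaces are mutually orthogonal for different $k$.*

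P3. *$P_kA^{-1}w_k=z_k$.*

*Proof.* If $p$ is the $A$-orthogonal projection of $x$ onto $V_k$, then $H_kx=Ap$ and $S_kx=A(x-p)$. This gives P1, and P2 follows. Moreover $P_kA^{-1}S_kx=P_kx$, which is P3 when $x=z_k$. ∎

By P1, each $\theta_k$ is positive and $H_k+\theta_kP_k$ is positive definite, so the algorithm is well defined. The second assertion below is a counterpart of the known relation between BFGS and CG [15].

PROPOSITION 2.2. *The SEA stops with $x_k=x^*$ after at most $n$ products. If $\psi=0$, then $x_k$ is the CG iterate with index $2k$.*

*Proof.* The dimension of $V_k$ increases until $z_k=0$. At that point $y_k\in V_k$, so $(H_k+\theta_kP_k)y_k=Ay_k$. The optimality condition of step 2 is then that of (1.2), and $x_k=y_k=x^*$.

Now let $\psi=0$ and $\mathcal K_j=\operatorname{span}\{g_0,\dots,A^{j-1}g_0\}$, and suppose that $V_k=\mathcal K_{2k}$. Then $x_k$ is the CG iterate, and $g=\nabla f(x_k)$ is orthogonal to $V_k$. The vector $s=y_k-x_k$ satisfies $H_ks+\theta_kz_k=-g$. Multiplying by $Q_k^{\mathsf T}$ gives $Q_k^{\mathsf T}As=0$, so $H_ks=0$ and $z_k=-g/\theta_k$. Hence $V_k+\operatorname{span}\{z_k\}=\mathcal K_{2k+1}$. Since $H_kz_k\in AV_k\subset\mathcal K_{2k+1}$, it follows that $V_{k+1}=\mathcal K_{2k+2}$. ∎

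## 3. Basic estimates.

In this section and the next, we suppose that iterations $0,\dots,K-1$ are completed without stopping. Put

$$F_k=F(x_k),\qquad \delta_k=F_k-F_{k+1}\ge0,\qquad \bar\theta_k=\max\{\theta_k,\theta_{k+1}\}.$$

The index $l$ ranges over $\{0,\dots,K\}\cup\{\infty\}$, with $V_\infty=\mathbb R^n$ and $x_\infty=x^*$.

LEMMA 3.1. *For $k<K$, $l>k$, and $x\in\mathbb R^n$, we have*

$$\theta_k^2\|z_k\|^2\le2\bar\theta_k\delta_k,\tag{3.1}$$

$$F_k-F(x)\le(\bar\theta_k/\theta_k)\,\delta_k+\theta_kz_k^{\mathsf T}x,\tag{3.2}$$

$$F_{k+1}-F(x)\le\|w_k-\theta_kz_k\|\,\|u\|-\tfrac12u^{\mathsf T}S_ku,\quad\text{where }u=P_k(x-y_k),\tag{3.3}$$

$$x_l^{\mathsf T}S_kx_l\le2(F_k-F_l).\tag{3.4}$$

*Proof.* The function $\phi(x)=F(x)-\frac12x^{\mathsf T}S_kx$ is convex by P1, and $\phi(x_k)=F_k$. Step 2 says that $-\theta_kz_k\in\partial\phi(y_k)$, so

$$\phi(x)\ge\phi(y_k)-\theta_kz_k^{\mathsf T}(x-y_k).\tag{3.5}$$

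Define $\sigma=F_k-\phi(y_k)-\theta_k\|z_k\|^2$. Since $F\ge\phi$ and $z_k^{\mathsf T}y_k=\|z_k\|^2$, inequality (3.5) gives

$$F_k-F(x)\le\sigma+\theta_kz_k^{\mathsf T}x.\tag{3.6}$$

Taking $x=x_k$ shows that $\sigma\ge0$.

Let $\alpha=\theta_k/\bar\theta_k\in(0,1]$. The point $(1-\alpha)x_k+\alpha y_k$ lies in $V_{k+1}$. By the convexity of $\phi$ and the inequality $\alpha\theta_{k+1}\le\theta_k$,

$$\delta_k\ge\alpha(\sigma+\theta_k\|z_k\|^2)-\tfrac12\alpha^2\theta_{k+1}\|z_k\|^2\ge\alpha\sigma+\tfrac12\alpha\theta_k\|z_k\|^2.$$

This yields (3.1), and together with (3.6) it yields (3.2).

Next, add $\frac12x^{\mathsf T}S_kx$ to both sides of (3.5) and expand about $y_k$, using $S_ky_k=w_k$. We obtain

$$F(x)\ge F(y_k)+(w_k-\theta_kz_k)^{\mathsf T}u+\tfrac12u^{\mathsf T}S_ku.$$

Since $F(y_k)\ge F_{k+1}$, (3.3) follows.

Finally, $x_l$ minimizes $F$ over a subspace containing $x_k$, so $F_k-F_l\ge\frac12\|x_l-x_k\|_A^2$. Now P1 gives (3.4). ∎

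The next two lemmas limit the influence of eigenvalues outside a fixed interval $[\mu,L]$. Let $m$ and $\Gamma$ be given by (1.3), and define

$$\Gamma_k=\max_W\ \det(\mu W^{\mathsf T}A^{-1}W).$$

The maximum is over matrices $W$ with any number of orthonormal columns in $V_k^\perp$, and the empty determinant is 1. By eigenvalue interlacing and the nesting of the $V_k$,

$$\Gamma=\Gamma_0\ge\Gamma_1\ge\dots\ge\Gamma_\infty=1.$$

The first lemma shows that every eliminated direction of small curvature reduces $\Gamma_k$.

LEMMA 3.2. *If $k<l$ and $u\in V_l\cap V_k^\perp$, then*

$$u^{\mathsf T}S_ku\ge\mu\,(\Gamma_l/\Gamma_k)\,\|u\|^2.$$

*Consequently, $\theta_{k+1}<\mu/2$ for at most $\log_2\Gamma$ values of $k$.*

*Proof.* Let $\|u\|=1$, and let $W$ attain $\Gamma_l$. The matrix $[W\ u]$ has orthonormal columns in $V_k^\perp$. By the Schur formula for determinants,

$$\Gamma_k\ge\Gamma_l\,\mu\min\{v^{\mathsf T}A^{-1}v:v\in u+\operatorname{range}W\}.$$

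For any such $v$ and any $p\in V_k$,

$$1=\big((u-p)^{\mathsf T}v\big)^2\le\|u-p\|_A^2\;v^{\mathsf T}A^{-1}v.$$

Minimizing over $p$ and using P1 gives $v^{\mathsf T}A^{-1}v\ge1/(u^{\mathsf T}S_ku)$, which proves the first assertion. With $u=z_k$ and $l=k+1$, we see that $\theta_{k+1}<\mu/2$ forces $\Gamma_{k+1}<\Gamma_k/2$. ∎

The second lemma is the reason for adding $w_k$ to the subspace. Its bounds do not depend on the size of the large eigenvalues.

LEMMA 3.3.

(a) *$\theta_{k+1}>2L$ for at most $2m$ values of $k$.*

(b) *Suppose that $\omega=1-\mu/L>0$, and let $\eta_k=\|w_k-\mu z_k\|/\|w_k\|$. Then $\eta_k>\sqrt\omega$ for at most $2m+2\log\Gamma/\log(1/\omega)$ values of $k$.*

*Proof.* In each part, let $J$ be the set of indices in question, and assume that $p=|J|\ge1$. By P2, the vectors $\hat w_k=w_k/\|w_k\|$ are orthonormal.

(a) By P3 and the Cauchy–Schwarz inequality,

$$\hat w_k^{\mathsf T}A^{-1}\hat w_k=z_k^{\mathsf T}w_k/\|w_k\|^2\le1/\theta_{k+1}.$$

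The sum of the left sides over $J$ is at least the sum of the $p$ smallest eigenvalues of $A^{-1}$, which is at least $(p-m)/L$. Thus $(p-m)/L<p/(2L)$, and $p<2m$.

(b) Let $M=I-\mu A^{-1}$ and $v_k=w_k-\mu z_k$. By P3, $v_k=P_kMw_k$. By P2, the normalized vectors $\hat v_k$, $k\in J$, are orthonormal. For $j\ge k$ we have $\hat v_j\in V_k^\perp$, and therefore

$$\hat v_j^{\mathsf T}M\hat w_k=\hat v_j^{\mathsf T}v_k/\|w_k\|.$$

This equals $\eta_k$ if $j=k$, and it vanishes if $j>k$. The matrix $(\hat v_j^{\mathsf T}M\hat w_k)_{j,k\in J}$ is thus triangular, with determinant $\prod_{k\in J}\eta_k$.

This determinant is at most the product of the $p$ largest singular values of $M$. The singular value $|1-\mu/\lambda_j|$ is at most $\omega$ if $\lambda_j\in[\mu,L]$, at most 1 if $\lambda_j>L$, and at most $\mu/\lambda_j$ if $\lambda_j<\mu$. Hence $\omega^{p/2}<\Gamma\omega^{p-m}$, and taking logarithms completes the proof. ∎

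## 4. Global convergence.

When $A$ has eigenvalues below $\mu$, the error can stagnate for many iterations. We therefore compare the decrease achieved in one block of iterations with the decrease achieved afterward. The block $k,\dots,k'-1$ is called *$r$-contractive* if

$$F_{k'}-F_l\le r\,\frac{\Gamma_k}{\Gamma_l}\,(F_k-F_{k'})\qquad\text{for all }l\ge k'.\tag{4.1}$$

LEMMA 4.1. *If iterations $0,\dots,K-1$ can be partitioned into $p$ consecutive $r$-contractive blocks, then $F_K-F_\infty\le r^p\,\Gamma^2(F_0-F_\infty)$.*

*Proof.* Let $0=k_0<\dots<k_p=K$ be the endpoints of the blocks, and put $k_{p+1}=\infty$. Apply (4.1) successively with $(k,k',l)=(k_i,k_{i+1},k_{i+2})$ for $i=0,\dots,p-1$. The ratios $\Gamma_{k_i}/\Gamma_{k_{i+2}}$ have product at most $\Gamma_{k_0}\Gamma_{k_1}\le\Gamma^2$, and $F_0-F_{k_1}\le F_0-F_\infty$. ∎

**4.1. Accelerated convergence.** The next proof uses orthogonal directions to gain the square root of a condition number. This device comes from the analysis of CG by Nemirovsky and Yudin [17]; see also [5].

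THEOREM 4.2. *Let $0<\mu\le L$, $\kappa=L/\mu$, and $0<\epsilon\le1/2$. Then $x_K$ is an $\epsilon$-solution whenever*

$$K\ge8m+52\sqrt\kappa\,\log_2(\Gamma/\epsilon).$$

*Proof.* Call iteration $j$ *good* if $\bar\theta_j\le2L$ and $\bar\theta_j/\theta_j\le2\sqrt\kappa$.

We first show that a block $k,\dots,k'-1$ with at least $11\sqrt\kappa$ good iterations is $\frac12$-contractive. Fix $l\ge k'$, and put

$$D=F_k-F_{k'},\qquad R=F_{k'}-F_l,\qquad E=\Gamma_k/\Gamma_l\ge1.$$

Let $q_j=z_j/\|z_j\|$. For each good $j$ in the block, (3.1) and (3.2) give

$$R\le F_j-F_l\le2\sqrt\kappa\,\delta_j+2\sqrt{L\delta_j}\;|q_j^{\mathsf T}x_l|.\tag{4.2}$$

The $q_j$ are orthonormal and lie in $V_k^\perp$. Since $P_kx_l\in V_l\cap V_k^\perp$, Lemma 3.2 and (3.4) imply that

$$\sum_j(q_j^{\mathsf T}x_l)^2\le\|P_kx_l\|^2\le2E(D+R)/\mu.$$

Sum (4.2) over the good $j$, apply the Cauchy–Schwarz inequality, and divide by $\sqrt\kappa$. This gives

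$$11R\le2D+2\sqrt{2ED(D+R)}.$$

If $R>ED/2$, then $D\le ED<2R$, and the right side is less than $(4+2\sqrt{12})R<11R$. This contradiction proves (4.1) with $r=1/2$.

We now count the good iterations. If $\theta_{2i}$, $\theta_{2i+1}$, and $\theta_{2i+2}$ all lie in $[\mu/2,2L]$, then

$$\frac{\theta_{2i+1}}{\theta_{2i}}\cdot\frac{\theta_{2i+2}}{\theta_{2i+1}}\le4\kappa,$$

so one of the iterations $2i$ and $2i+1$ is good. By Lemmas 3.2 and 3.3(a), at most $2m+\log_2\Gamma$ of the numbers $\theta_1,\dots,\theta_K$ lie outside $[\mu/2,2L]$. Each of them belongs to at most two triples, and $\theta_0$ belongs to one. With $\Lambda=\log_2(\Gamma/\epsilon)\ge1+\log_2\Gamma$, the number of good iterations is therefore at least

$$\frac{K-1}2-1-4m-2\log_2\Gamma\ge26\sqrt\kappa\,\Lambda-2\Lambda\ge24\sqrt\kappa\,\Lambda.$$

Let $p=\lceil\log_2(\Gamma^2/\epsilon)\rceil\le2\Lambda$. Since $\lceil11\sqrt\kappa\,\rceil\le12\sqrt\kappa$, the iterations can be partitioned into $p$ blocks that are $\frac12$-contractive. Lemma 4.1 completes the proof. ∎

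**4.2. Superlinear convergence.** When the interval is narrow, a single iteration can form a contractive block.

THEOREM 4.3. *Suppose that $\omega=1-\mu/L\in(0,1/100]$ and $0<\epsilon\le1/2$. Then $x_K$ is an $\epsilon$-solution whenever*

$$K\ge2+4m+8\,\frac{\log(\Gamma/\epsilon)}{\log(1/\omega)}.$$

*Proof.* Put $r=\sqrt\omega\le1/10$ and $b=r/(1-r)\le1/9$. If $\eta_j\le r$, then the triangle inequality gives

$$\|w_j-\mu z_j\|\le b\mu\|z_j\|,\qquad\text{and hence}\qquad|\theta_{j+1}-\mu|\le b\mu.$$

In this proof, call iteration $j\ge1$ *good* if $\eta_{j-1}\le r$ and $\eta_j\le r$. For such $j$ we have $\|w_j-\theta_jz_j\|\le2b\mu\|z_j\|$. By (3.1),

$$\frac{\|w_j-\theta_jz_j\|^2}{2\mu}\le\frac{4b^2(1+b)}{(1-b)^2}\,\delta_j\le7r^2\delta_j\le r\delta_j.$$

For $l>j$, apply (3.3) with $x=x_l$. The vector $u=P_j(x_l-y_j)$ lies in $V_l\cap V_j^\perp$. Using Lemma 3.2 and maximizing over $\|u\|$, we obtain

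$$F_{j+1}-F_l\le\frac{\Gamma_j}{\Gamma_l}\,\frac{\|w_j-\theta_jz_j\|^2}{2\mu}\le r\,\frac{\Gamma_j}{\Gamma_l}\,\delta_j.$$

Since $F_k$ and $\Gamma_k$ are nonincreasing, every block containing a good iteration is $r$-contractive.

Let $\Lambda=\log(\Gamma/\epsilon)/\log(1/\omega)$. By Lemma 3.3(b), at most $1+4m+4\Lambda$ iterations fail to be good. At least $4\Lambda$ are therefore good. Since $r^{4\Lambda}\Gamma^2=\epsilon^2\le\epsilon$, Lemma 4.1 completes the proof. ∎

**4.3. The general estimate.** The two regimes combine into one bound.

THEOREM 4.4. *Let $A$ be positive definite, let $\psi$ be closed, proper, and convex, and let $0<\epsilon\le1/2$. For every $0<\mu\le L$, the SEA finds an $\epsilon$-solution of* (1.2) *with at most*

$$6+16m+920\,\frac{\log(\Gamma/\epsilon)}{h(\mu,L)}$$

*products, where $m$, $\Gamma$, and $h$ are given by* (1.3).

*Proof.* If the algorithm stops early, it has found $x^*$. Suppose first that $\mu<L$. Put $s=\sqrt{\mu/L}$, $\omega=1-s^2$, and $X=\log(\Gamma/\epsilon)/h$. Then

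$$h=2\operatorname{artanh}s=\log\big((1+s)^2/\omega\big).$$

If $\omega>1/100$, then $h/s\le6.1$, because $h/s$ increases with $s$. In this case Theorem 4.2 applies with an integer $K\le1+8m+458X$. If $\omega\le1/100$, then $h\le\log(4/\omega)\le1.31\log(1/\omega)$, and Theorem 4.3 applies with an integer $K\le3+4m+11X$. Each iteration uses at most two products. The case $\mu=L$ follows by letting $L$ decrease to $\mu$. ∎

Given $L_1\ge\dots\ge L_n=\mu>0$, let $\mathcal C$ be the class of symmetric matrices with $\mu\le\lambda_j\le L_j$ for every $j$. Let $N_\epsilon$ be the least $N$ satisfying (1.5). Note that $1\le N_\epsilon\le n$.

COROLLARY 4.5. *If $A\in\mathcal C$ and $0<\epsilon\le1/2$, then the SEA finds an $\epsilon$-solution with at most $2000N_\epsilon$ products.*

*Proof.* Let $N=N_\epsilon$ and $L=L_N$. Then $m\le N-1$ and $\Gamma=1$. The last factor in (1.5) is the smallest, so $\log(1/\epsilon)\le2Nh(\mu,L)$. Now apply Theorem 4.4. ∎

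*Remark.* Suppose that $A=\mu I+G$ with $G$ positive semidefinite, as in regularized least squares and optimal control. Write $\ell=\log(1/\epsilon)$. For $G\ne0$, choose $L=\mu+\operatorname{tr}G/j$ in Theorem 4.2 and optimize over the integer $j$. This gives

$$O\big(\ell+(\operatorname{tr}G/\mu)^{1/3}\ell^{2/3}\big)$$

products. If the $j$th eigenvalue of $G/\mu$ is at most $Cj^{-a}$ with $a>0$, then Corollary 4.5 gives $O(\ell/\log\ell)$ products as $\epsilon\to0$. The constant depends only on $C$ and $a$, so the superlinear rate is uniform in $n$ and in the constraints.

## 5. Comparison with the conjugate gradient method.

Let $N_{\rm CG}(A,\epsilon)$ be the least $N$ with the following property: for every matrix $Q$ with orthonormal columns, $N$ steps of CG produce an $\epsilon$-solution of every unconstrained quadratic problem with Hessian $Q^{\mathsf T}AQ$. This is the worst case of CG over all subspaces, not only coordinate subspaces.

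THEOREM 5.1. *There is an absolute constant $C$ with the following property. If $A$ is positive definite, $0<\epsilon\le1/2$, and $N=N_{\rm CG}(A,\epsilon)$, then for every closed proper convex $\psi$, the SEA finds an $\epsilon$-solution of* (1.2) *with at most $CN\log(4N)$ products.*

*Proof.* By Proposition 2.2, we may assume that $n\ge4N+2$. Write $a_s=\lambda_{n+1-s}$ for the eigenvalues in increasing order, and put $L=\lambda_{2N+1}$. If $a_{2N+1}=L$, then Theorem 4.4 applies with $\mu=L$ and $m\le4N$. We therefore assume that $a_{2N+1}<L$. The proof consists of finding a suitable left endpoint for the interval in Theorem 4.4.

*Step* 1. Suppose that $N+1\le r\le2N+1$, and that $\nu_1,\dots,\nu_r$ are distinct numbers with $a_s\le\nu_s\le L$. We claim that

$$\sum_{s=1}^r\ \prod_{i\ne s}\frac{\nu_i}{|\nu_i-\nu_s|}\ge\epsilon^{-1/2}\ge\sqrt2.\tag{5.1}$$

Fix an orthonormal eigenbasis of $A$. The plane spanned by the eigenvectors for $a_s$ and $\lambda_s$ contains a unit vector with Rayleigh quotient $\nu_s$. These $r$ planes are mutually orthogonal and invariant. Hence $\operatorname{diag}(\nu_s)=Q^{\mathsf T}AQ$ for some $Q$ with orthonormal columns.

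We now use the argument of Greenbaum [8]. Let $\gamma_s$ be the terms of the sum in (5.1), and let $\gamma$ be their total. Choose the initial error so that coordinate $s$ carries the fraction $\gamma_s/\gamma$ of the cost gap. After $r-1\ge N$ steps of CG, the relative gap is $\sum_s(\gamma_s/\gamma)p(\nu_s)^2$ for a polynomial $p$ of degree less than $r$ with $p(0)=1$. Lagrange interpolation gives $1\le\sum_s\gamma_s|p(\nu_s)|$. By the Cauchy–Schwarz inequality, the relative gap is at least $\gamma^{-2}$. It is also at most $\epsilon$, which proves (5.1).

*Step* 2. We place nodes near the very small eigenvalues. Put

$$\mu_0=L/(4N)^2,\qquad\beta=L/(4N)^{11}.$$

Let $j$ be the number of indices $s\le N+1$ with $a_s<\beta$. For $s\le j$, define $\tau_s=s^8a_s$. Then

$$\frac{\tau_s}{\mu_0}\le\frac1{1024N}\,\frac{a_s}\beta.\tag{5.2}$$

For $i<s$ we have $\tau_i/\tau_s\le(i/s)^8$. The product formula for the sine gives $\prod_{i\ge1,\,i\ne s}|1-s^2/i^2|=1/2$. Hence, for $2\le s\le j$,

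$$\prod_{i\le j,\ i\ne s}\frac{\tau_i}{|\tau_i-\tau_s|}\le\prod_{i<s}(i/s)^6\prod_{i\ge1,\ i\ne s}\frac1{|1-s^2/i^2|}\le2s^{-6}.$$

For $s=1$, the left side is at most $(1-\sum_{i\ge2}i^{-8})^{-1}\le1.005$. Summing these bounds gives

$$\sum_{s\le j}\ \prod_{i\le j,\ i\ne s}\frac{\tau_i}{|\tau_i-\tau_s|}\le1.04.\tag{5.3}$$

By (5.1), $j=N+1$ is impossible. Thus $j\le N$, and $j$ counts all the eigenvalues below $\beta$. Put $\Gamma_\beta=\prod_{s\le j}\beta/a_s$.

*Step* 3. We add the extremal points of the Chebyshev polynomial of degree $N$ on $[\mu,L]$:

$$t_i=\mu+(L-\mu)\sin^2\frac{i\pi}{2N},\qquad0\le i\le N.$$

Choose the least $\mu\ge\mu_0$ for which $t_i\ge a_{j+i+1}$ for all $i$. Then $\mu\le\max\{\mu_0,a_{2N+1}\}<L$. Let $h=h(\mu,L)$. Interpolating the Chebyshev polynomial at the $t_i$ and evaluating at 0 shows that

$$\sum_{s=0}^N\ \prod_{i\ne s}\frac{t_i}{|t_i-t_s|}=\cosh(Nh).$$

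Apply (5.1) to the nodes $\tau_1,\dots,\tau_j,t_0,\dots,t_N$. By (5.2) and (5.3), the terms belonging to the $\tau_s$ contribute at most

$$1.04\,\big(1-1/(1024N)\big)^{-N-1}\le1.05,$$

and they are absent if $j=0$. Since $\tau_s/(t_i-\tau_s)\le a_s/(500\beta)$, the remaining terms contribute at most $500^{-j}\Gamma_\beta^{-1}\cosh(Nh)$. We also have $\epsilon^{-1/2}-1.05\ge\epsilon^{-1/2}/4$. Whether or not $j=0$, it follows that

$$\cosh(Nh)\ge e^j\,\Gamma_\beta\,\epsilon^{-1/2}.\tag{5.4}$$

*Step* 4. By (5.4), $\cosh(Nh)\ge\sqrt2$, so $Nh>0.88$. Since $Nh(\mu_0,L)<0.54$, we have $\mu>\mu_0$. The minimality of $\mu$ now implies that $t_i=a_{j+i+1}$ for some $i$. Put $\mu'=t_i$ and $h'=h(\mu',L)$. Then

$$h'\ge h\qquad\text{and}\qquad h'\ge2\sqrt{\mu'/L}\ge2\sin\frac{i\pi}{2N}\ge\frac{2i}N.$$

Together with (5.4), this gives

$$j+i\le\tfrac32Nh',\qquad\log(\Gamma_\beta/\epsilon)\le2Nh'.$$

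At most $j+i\le2N$ eigenvalues lie below $\mu'$, and at most $2N$ lie above $L$. For the interval $[\mu',L]$, we therefore have $m\le4N$ and

$$\log(\Gamma/\epsilon)\le\log(\Gamma_\beta/\epsilon)+(j+i)\log(L/\beta)\le\big(2+17\log(4N)\big)Nh'.$$

Theorem 4.4 completes the proof. ∎

## 6. Lower bounds.

We now allow any deterministic algorithm. It may know the eigenvalues of $A$, perform unlimited computation, and multiply $A$ by arbitrary vectors. The proof uses the adaptive choice of an orthonormal basis due to Nemirovsky [16], carried out separately for the free and the constrained variables.

THEOREM 6.1. *Let $\lambda_1\ge\dots\ge\lambda_n>0$ and $1\le N\le n/4$, and define*

$$h_j=h(\lambda_{n+1-j},\lambda_j),\qquad T=h_1+\dots+h_N.$$

*For every deterministic algorithm that uses fewer than $N$ products, there is an instance of* (1.1)*, whose Hessian has exactly these eigenvalues, on which the output $\hat x\in\mathcal B$ satisfies*

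$$f(\hat x)-f(x^*)\ge\frac{f(x_0)-f(x^*)}{\cosh^2T}.$$

*Proof.* We may assume that $T<\infty$ and that exactly $N-1$ products are used. Let $\mathcal F$ be the span of the first $2N+1$ coordinate vectors. In the box $\mathcal B$, these coordinates are free and the others are nonnegative. Take $x_0=0$. Let $p_0$ be the first coordinate vector, and let $c$ equal $-p_0$ on the free coordinates and $\lambda_1/\lambda_n$ on each of the others.

*The Hessian.* Put $a_j=\lambda_{n+1-j}$ and $Z_j=\sqrt{a_j\lambda_j}$. For $1\le j<N$, choose $\varphi_j\in(0,\pi/2)$ so that

$$\sqrt{Z_j}\cos\varphi_j=\sqrt{Z_{j+1}}\sin\varphi_j.\tag{6.1}$$

Given orthonormal vectors $p_0,\dots,p_N\in\mathcal F$ and $r_1,\dots,r_{N-1}\in\mathcal F^\perp$, define $u_1=p_0$, $v_N=p_N$, and

$$v_j=p_j\cos\varphi_j-r_j\sin\varphi_j,\qquad u_{j+1}=p_j\sin\varphi_j+r_j\cos\varphi_j\qquad(1\le j<N).$$

On the plane with orthonormal basis $u_j,v_j$, let $A$ have the matrix

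$$\frac12\begin{pmatrix}a_j+\lambda_j&a_j-\lambda_j\\a_j-\lambda_j&a_j+\lambda_j\end{pmatrix},$$

whose eigenvalues are $a_j$ and $\lambda_j$. Complete the basis with $n-2N$ *spare* vectors, each lying in $\mathcal F$ or in $\mathcal F^\perp$. These are eigenvectors of $A$ for the remaining eigenvalues.

*The choice of basis.* Before the $k$th product, suppose that $p_0,\dots,p_{k-1}$, $r_1,\dots,r_{k-1}$, and some spare vectors have been fixed. Fix at most one new spare vector in each of $\mathcal F$ and $\mathcal F^\perp$, and assign them unused eigenvalues, so that the query lies in the span of the fixed vectors. Then fix $p_k$ and $r_k$ orthogonal to all of these.

The query is a combination of $u_1,v_1,\dots,u_{k-1},v_{k-1},u_k$ and fixed spare vectors. Since $v_k$ is now known, the answer is determined and does not depend on later choices.

When the algorithm returns $\hat x$, fix at most one more spare vector so that the component of $\hat x$ in $\mathcal F$ lies in the fixed span. Then choose $p_N$ orthogonal to this span. The process uses at most $2N+1$ dimensions in $\mathcal F$ and $2N-2$ in $\mathcal F^\perp$, which are available. The resulting matrix is consistent with all the answers, and $p_N^{\mathsf T}\hat x=0$.

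*The error.* Let $\bar x$ minimize $f$ over $\mathcal F$, or over $\mathcal F\cap p_N^\perp$. In both cases $\bar x^{\mathsf T}A\bar x=p_0^{\mathsf T}\bar x$, so $\|\bar x\|\le1/\lambda_n$ and $\|A\bar x\|\le\lambda_1/\lambda_n$. The constrained components of $\nabla f(\bar x)$ are therefore nonnegative. It follows that $\bar x$ also minimizes $f$ over $\mathcal B$, or over $\mathcal B\cap p_N^\perp$, respectively. Its spare components vanish.

For $x$ in the span of the $p_j$, condition (6.1) allows us to define coordinates $\xi_0,\dots,\xi_N$ by $\xi_{j-1}=\sqrt{Z_j}\,u_j^{\mathsf T}x$ and $\xi_j=\sqrt{Z_j}\,v_j^{\mathsf T}x$. Since

$$\coth h_j=\frac{\lambda_j+a_j}{2Z_j},\qquad\frac1{\sinh h_j}=\frac{\lambda_j-a_j}{2Z_j},$$

we have

$$x^{\mathsf T}Ax=\sum_{j=1}^N\frac{(\xi_{j-1}^2+\xi_j^2)\cosh h_j-2\xi_{j-1}\xi_j}{\sinh h_j}.$$

The $j$th term is the minimum of $\int(\dot\xi^2+\xi^2)$ over an interval of length $h_j$, with end values $\xi_{j-1}$ and $\xi_j$. Join these intervals to form $[0,T]$. For fixed $\xi_0$, the minimum of $x^{\mathsf T}Ax$ is then $\xi_0^2\tanh T$ when $\xi_N$ is free, and $\xi_0^2\coth T$ when $\xi_N=0$. The linear term of $f$ is $-\xi_0/\sqrt{Z_1}$. Consequently,

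$$f(x^*)=-\frac{\coth T}{2Z_1},\qquad f(\hat x)\ge-\frac{\tanh T}{2Z_1}.$$

Since $f(x_0)=0$, the relative gap is at least $1-\tanh^2T=1/\cosh^2T$. ∎

COROLLARY 6.2. *Let $0<\epsilon\le1/2$. Any deterministic algorithm that finds an $\epsilon$-solution of every instance of* (1.1) *with $A\in\mathcal C$ uses at least $\lfloor N_\epsilon/4\rfloor$ products in the worst case.*

*Proof.* Let $N=\lfloor N_\epsilon/4\rfloor$, and assume that $N\ge1$. Apply Theorem 6.1 to the eigenvalues $L_1,\dots,L_N,\mu,\dots,\mu$. We have $1/\cosh^2T\ge e^{-2T}$. The right side is the product in (1.5), and it exceeds $\epsilon$ because $N<N_\epsilon$. ∎

*Remark.* Suppose that $A$ has only the eigenvalues $\mu$ and $L\ge2\mu$, each with multiplicity $n/2$. Then CG solves the unconstrained problem in two steps. By Theorem 6.1, bound constraints can force a number of products of order $\min\{n,\sqrt{L/\mu}\log(1/\epsilon)\}$. Thus the worst case over subspaces in Theorem 5.1 cannot be replaced by the performance of CG on $A$ alone.

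## 7. Conclusions.

For strongly convex quadratics, a projected BB step and a CG step can be merged into one iteration by applying both to a Schur complement. Up to an absolute constant, the number of products then satisfies the classical CG estimate for outlying and clustered eigenvalues. This holds globally, for any closed convex constraint or regularizer, and regardless of degeneracy. The bound is optimal for deterministic methods, up to an absolute constant, on each of the classes $\mathcal C$.

Our constants are large and have not been optimized, and we report no numerical experiments. We do not know whether the logarithm in Theorem 5.1 is necessary. The analysis does not cover limited memory, inexact subproblem solutions, rounding errors, or nonquadratic $f$.

## REFERENCES

[1] O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math., 48 (1986), pp. 499–523.

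[2] J. Barzilai and J. M. Borwein, *Two-point step size gradient methods*, IMA J. Numer. Anal., 8 (1988), pp. 141–148.

[3] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009), pp. 183–202.

[4] R. H. Byrd, P. Lu, J. Nocedal, and C. Zhu, *A limited memory algorithm for bound constrained optimization*, SIAM J. Sci. Comput., 16 (1995), pp. 1190–1208.

[5] S. Chewi, *Lectures on Optimization*, arXiv:2605.07006, 2026.

[6] N. Doikov and A. Rodomanov, *Polynomial preconditioning for gradient methods*, in Proceedings of the 40th International Conference on Machine Learning, 2023.

[7] Z. Dostál and J. Schöberl, *Minimizing quadratic functions subject to bound constraints with the rate of convergence and finite termination*, Comput. Optim. Appl., 30 (2005), pp. 23–43.

[8] A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979), pp. 181–193.

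[9] W. W. Hager and H. Zhang, *A new active set algorithm for box constrained optimization*, SIAM J. Optim., 17 (2006), pp. 526–557.

[10] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

[11] U. Jang, S. Das Gupta, and E. K. Ryu, *Computer-assisted design of accelerated composite optimization methods: OptISTA*, arXiv:2305.15704, 2023.

[12] Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang, *Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization*, preprint, 2023.

[13] J. J. Moré and G. Toraldo, *On the solution of large quadratic programming problems with bound constraints*, SIAM J. Optim., 1 (1991), pp. 93–113.

[14] C. Musco and C. Musco, *Randomized block Krylov methods for stronger and faster approximate singular value decomposition*, in Advances in Neural Information Processing Systems 28, 2015.

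[15] L. Nazareth, *A relationship between the BFGS and conjugate gradient algorithms and its implications for new algorithms*, SIAM J. Numer. Anal., 16 (1979), pp. 794–800.

[16] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[18] Yu. Nesterov, *Gradient methods for minimizing composite functions*, Math. Program., 140 (2013), pp. 125–161.

[19] B. T. Polyak, *The conjugate gradient method in extremal problems*, USSR Comput. Math. Math. Phys., 9 (1969), pp. 94–112.

[20] A. Rodomanov and Yu. Nesterov, *New results on superlinear convergence of classical quasi-Newton methods*, J. Optim. Theory Appl., 188 (2021), pp. 744–769.

[21] T. Schmelzer and M. Stoll, *Non-negative conjugate gradients*, arXiv:2607.22121, 2026.

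[22] R. B. Schnabel, *Quasi-Newton Methods Using Multiple Secant Equations*, Tech. report CU-CS-247-83, University of Colorado, Boulder, CO, 1983.

[23] B. Symoens and W. Vanroose, *ResQPASS: An algorithm for bounded variable linear least squares with asymptotic Krylov convergence*, preprint, 2023.

[24] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor, *An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit*, arXiv:2605.22929, 2026.

[25] R. Winther, *Some superlinear convergence results for the conjugate gradient method*, SIAM J. Numer. Anal., 17 (1980), pp. 14–17.

[26] S. Zhao, Z. Frangella, and M. Udell, *NysADMM: Faster composite convex optimization via low-rank approximation*, in Proceedings of the 39th International Conference on Machine Learning, 2022.
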